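\documentclass[aps,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Weighted Entanglement Inequalities Beyond Pairs:\\ Exact Three-Party Bounds and the Order of the Loss for Larger Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
What multiple of the entanglement entropy of one cut of a pure $n$-party state is always bounded by a prescribed nonnegative combination of cut entropies? For a cut with at most two parties on one side, Gharahi showed that the optimal coefficient is the least total weight separating two parties on opposite sides, and asked whether this separation formula holds for larger cuts. We prove it for three-party cuts, for every $n$ and every weighted family. This determines all optimal coefficients for $n\leq7$. We also find the largest continuous lower bound on the weighted sum in terms of the seven entropies of the three distinguished parties. The bound is explicit and is approached by products of at most six bipartite and two four-partite states, while bipartite states alone do not always suffice. For a cut with $\kappa$ parties on its smaller side, we prove that the separation formula holds up to a factor $4\sqrt{\ln(5\kappa)}$, whatever the number of parties, the weights, and the finite local dimensions. A Reed--Muller construction of Chekuri, Ueltzen, and Vondr\'ak, realized by qubit states, shows that the threshold three and the order $\sqrt{\log\kappa}$ are both optimal.
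\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A multipartite pure state cannot be highly entangled across one bipartition while being weakly entangled across sufficiently many others. Write $\cE_I$ for the entanglement entropy between a set $I\subset[n]$ of parties and its complement $\bar I$. The simplest constraint of this kind is the polygon inequality $\cE_{\{1\}}\leq\cE_{\{2\}}+\cdots+\cE_{\{n\}}$, a consequence of subadditivity \cite{AL70}. Versions for marginal spectra and for other entanglement measures appear in Refs.~\cite{HSS03,QAE18,YYL22}. Strong subadditivity (SSA) \cite{LR73} makes $I\mapsto\cE_I$ a symmetric submodular function, so inequalities for such functions, for example those of Filmus \cite{Filmus13}, also constrain entanglement.

Gharahi \cite{Gharahi26} placed many of these constraints in one framework. Let $\cF$ be a family of cuts with weights $w_J\geq0$, and let $c_I$ be the largest number such that
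\begin{equation}\label{intro:problem}
c_I\,\cE_I\leq\sum_{J\in\cF}w_J\,\cE_J
\end{equation}
for all pure states of all finite local dimensions. If $W(u,v)$ is the total weight of the cuts that separate $u$ from $v$, then testing Eq.~\eqref{intro:problem} on one Bell pair gives
\begin{equation}\label{intro:m}
c_I\leq m_I\coloneqq\min_{u\in I,\;v\in\bar I}W(u,v).
\end{equation}
We call the equality $c_I=m_I$ the \emph{separation formula}. The main theorem of Ref.~\cite{Gharahi26}, the Weighted Two-Party Cut Entanglement Inequality (WTPCEI), proves it for $|I|=2$. That theorem also finds the minimum of the weighted sum when the three entropies of the distinguished pair are fixed. The case $|I|=1$ follows, and with it all cuts for $n\leq5$. The range $3\leq|I|\leq n-3$ is posed there as an open problem, beginning with $n=6$ and $|I|=3$.

Our main result, the Weighted Three-Party Cut Entanglement Inequality (W3CEI), extends both parts of the WTPCEI to triples. For every $n\geq4$, every weighted family, and every set $K$ of three parties,
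\begin{equation}\label{intro:three}
m_K\,\cE_K\leq\Lambda_*\leq\sum_{J\in\cF}w_J\,\cE_J .
\end{equation}
Here $\Lambda_*$ is an explicit piecewise linear function of the seven entropies $\cE_S$, $\emptyset\neq S\subseteq K$. No larger continuous function of these entropies is a valid lower bound. The WTPCEI is the case in which one member of $K$ is unentangled.

The W3CEI rests on a structure theorem. The entropies of four-party pure states are nonnegative combinations of those of entangled pairs, a Greenberger--Horne--Zeilinger (GHZ) state, and an absolutely maximally entangled (AME) state \cite{Pip03}. A related decomposition is used in holography \cite{CHHHSW20}. We prove that, for the three members of $K$ and the composite party $\bar K$, the components can be distributed among the individual members of $\bar K$ so that the original entropy is not exceeded on \emph{any} cut of the $n$ parties.

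For larger cuts, put $\kappa=\min\{|I|,n-|I|\}$. The Weighted General Cut Entanglement Inequality (WGCEI) states that
\begin{equation}\label{intro:general}
m_I\,\cE_I\leq4\sqrt{\ln(5\kappa)}\;\sum_{J\in\cF}w_J\,\cE_J .
\end{equation}
We derive it from a Euclidean Cut Entanglement Inequality (ECEI), whose simplest form is
\begin{equation}\label{intro:sqrt}
\sqrt{m_I}\;\cE_I\leq\sum_{J\in\cF}\sqrt{w_J}\;\cE_J .
\end{equation}
For unit weights and $m_I=1$, Eq.~\eqref{intro:sqrt} is a set-function inequality of Chekuri, Ueltzen, and Vondr\'ak \cite[Lemma~2.5]{CUV26}, which has a precursor in Razborov's bound on submodular complexity measures \cite{Razborov92}. Our proof uses the classical Gaussian comparison method of Slepian, Sudakov, and Fernique \cite{Slepian62,Fernique75,JPP83}. Adamczyk, Ueltzen, and Vondr\'ak recently applied that method to submodular maximization \cite{AUV26}. Here we apply it to the Lov\'asz extension of the entropy and combine it with random sampling of the cuts.

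The matching examples come from a Reed--Muller matroid constructed in Ref.~\cite[Theorem~2.12]{CUV26} for a question about pairwise independence. We observe that its connectivity function is the entropy function of a qubit state. Together with Eqs.~\eqref{intro:three} and~\eqref{intro:general}, this answers the question of Ref.~\cite{Gharahi26} for all $n$ and all cut sizes. The separation formula holds for every weighted family if and only if $\kappa\leq3$, and the worst ratio $m_I/c_I$ grows as $\Theta(\sqrt{\log\kappa})$, uniformly in $n$. We do not determine the leading constant.

Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:ineq} proves the three-party results, then the bounds for arbitrary cuts, and then their optimality. Section~\ref{sec:examples} gives examples and an application to Schmidt-rank inequalities, and Sec.~\ref{sec:conclusion} lists the remaining questions.

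\section{Preliminaries}\label{sec:prelim}

\subsection{Entanglement Entropy and Connectivity Functions}

All Hilbert spaces are finite dimensional, and entropies are in bits. For a pure state on the parties $[n]=\{1,\ldots,n\}$, the number $\cE_J$ is the von Neumann entropy of the marginal on $J$. We call $\cE\colon J\mapsto\cE_J$ the entropy function of the state. Entropy functions add under tensor products.

A \emph{connectivity function} on a finite set $V$ is a map $f\colon2^V\to\mathbb{R}$ with
\begin{equation}\label{eq:conn}
f(\emptyset)=0,\qquad f(J)=f(V\setminus J),\qquad f(J\cup J')+f(J\cap J')\leq f(J)+f(J').
\end{equation}
By purity and SSA, every entropy function is a connectivity function. Some of our intermediate functions need not come from states, so we work in this larger class. Taking $J'=V\setminus J$ shows that $f\geq0$. For pairwise disjoint $X,Y,T$, taking $J=X\cup T$ and $J'=V\setminus(Y\cup T)$ gives weak monotonicity,
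\begin{equation}\label{eq:WM}
f(X)+f(Y)\leq f(X\cup T)+f(Y\cup T).
\end{equation}

We omit braces around small sets and write $T+i$ for $T\cup\{i\}$. For disjoint arguments, put
\begin{equation*}
f(\ell\,|\,U)\coloneqq f(U+\ell)-f(U),\qquad \cI_f(X:Y)\coloneqq f(X)+f(Y)-f(X\cup Y)\geq0 .
\end{equation*}
For a vector $x$ indexed by parties, $x(T)\coloneqq\sum_{\ell\in T}x(\ell)$. Inequalities between vectors are entrywise, as are the parts $x_\pm\coloneqq\max\{\pm x,0\}$.

\subsection{Weighted Families of Cuts}\label{subsec:families}

A weighted family consists of a set $\cF$ of nonempty proper subsets of $[n]$ and weights $w_J\geq0$. Let $\delta_{uv}(J)$ be one if $J$ contains exactly one of two distinct parties $u,v$, and zero otherwise, with $\delta_{uu}=0$. We write
\begin{equation*}
\langle w,f\rangle\coloneqq\sum_{J\in\cF}w_Jf(J),\qquad W(u,v)=\langle w,\delta_{uv}\rangle .
\end{equation*}
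The distinguished set $I$ is always nonempty and proper, and $c_I$ and $m_I$ are as in Eqs.~\eqref{intro:problem} and~\eqref{intro:m}. The \emph{loss factor} $\Gamma(n,k)$ is the least number such that $m_I\leq\Gamma(n,k)\,c_I$ for all weighted families on $[n]$ and all $I$ with $|I|=k$. Thus $\Gamma(n,k)=\Gamma(n,n-k)\geq1$, and the value one means that the separation formula always holds.

Two parties are \emph{twins} if they belong to the same members of $\cF\cup\{I\}$. Adjoining a twin of an existing party does not change $m_I$. It does not change $c_I$ either. Indeed, a state of the smaller system extends by a product factor, and in a state of the larger system the two twins can be treated as one party. In particular, $\Gamma$ cannot decrease when a party is added to either side of the cut.

\subsection{The Lov\'asz Extension}

The Lov\'asz extension of a connectivity function $f$ on $[n]$ is
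\begin{equation}\label{eq:Lovasz}
\hat f(z)\coloneqq\int_{-\infty}^{\infty}f(\{v\mid z_v>s\})\,ds,\qquad z\in\mathbb{R}^n .
\end{equation}
Let $\one_J$ be the indicator vector of $J$, and let $\vee$ and $\wedge$ be the entrywise maximum and minimum. Applying Eq.~\eqref{eq:conn} to the level sets gives, for $b\in\mathbb{R}$,
\begin{gather}
\hat f(\one_J)=f(J),\qquad \hat f(z+b\one_{[n]})=\hat f(z),\qquad \hat f(bz)=|b|\,\hat f(z),\label{eq:L1}\\
\hat f(z\vee z')+\hat f(z\wedge z')\leq\hat f(z)+\hat f(z').\label{eq:L2}
\end{gather}
We use Lov\'asz's theorem that the extension of a submodular function is convex \cite{Lovasz83}. With Eq.~\eqref{eq:L1}, it makes $\hat f$ a seminorm, and in particular a Lipschitz function.

\section{Entanglement Inequalities}\label{sec:ineq}

\subsection{Three-Party Cut Inequalities}\label{subsec:three}

We start from the device used to prove the WTPCEI in Ref.~\cite{Gharahi26}: conditional entropies averaged over an order and its reverse.

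\begin{lemma}[Two-Order Averages \cite{Gharahi26}]\label{lem:orders}
Let $f$ be a connectivity function on a disjoint union $K\cup R$. Order $R$, and let $P_\ell$ and $Q_\ell$ be the sets of elements before and after $\ell$. For $S\subseteq K$, define $x_S\in\mathbb{R}^R$ by
\begin{equation*}
x_S(\ell)\coloneqq\tfrac12\bigl[f(\ell\,|\,P_\ell\cup S)+f(\ell\,|\,Q_\ell\cup S)\bigr].
\end{equation*}
\emph{(a)} For $T\subseteq R$, one has $x_S(T)\leq f(S\cup T)-f(S)$, with equality for $T=R$.

\noindent\emph{(b)} For disjoint $S,S'\subseteq K$, one has $x_S+x_{S'}\geq0$. In particular, $x_\emptyset\geq0$.
\end{lemma}
\begin{proof}
Submodularity gives $f(\ell\,|\,P_\ell\cup S)\leq f(\ell\,|\,(P_\ell\cap T)\cup S)$. The sum of the right-hand side over $\ell\in T$ telescopes to $f(S\cup T)-f(S)$. The same holds for $Q_\ell$, and nothing is lost when $T=R$. This proves (a). By symmetry, $f(\ell\,|\,P_\ell\cup S)=-f(\ell\,|\,Q_\ell\cup(K\setminus S))$, and likewise with $P_\ell$ and $Q_\ell$ interchanged. Hence $x_{K\setminus S}=-x_S$. If $S'\subseteq K\setminus S$, submodularity gives $x_{S'}\geq x_{K\setminus S}$, which proves (b).
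\end{proof}

Now let $|K|=3$ and $R=[n]\setminus K\neq\emptyset$. The letters $i,j,j'$ denote the three members of $K$ in any order. The \emph{profile} of $f$ is the list of its seven values on the nonempty subsets of $K$. Put
\begin{equation}\label{eq:coords}
\cI_{ij}\coloneqq\cI_f(i:j),\qquad \cI_{iR}\coloneqq\cI_f(i:R),\qquad
\cI_3\coloneqq\sum_{i}f(i)-\sum_{i<j}f(ij)+f(K).
\end{equation}
Since $\cI_{iR}=f(i)+f(K)-f(jj')$, these seven numbers depend only on the profile. They also determine it, because
\begin{equation}\label{eq:inverse}
2f(i)=\cI_{ij}+\cI_{ij'}+\cI_{iR}-\cI_3,\qquad f(ij)=f(i)+f(j)-\cI_{ij},\qquad 2f(K)=\sum_i\cI_{iR}-\cI_3 .
\end{equation}

For $\ell\in R$ and $J\subseteq[n]$, let $q=|J\cap(K+\ell)|$ and define
\begin{equation}\label{eq:GM}
\sG_\ell(J)\coloneqq\min\{1,q,4-q\},\qquad \sM_\ell(J)\coloneqq\min\{q,4-q\}.
\end{equation}
The first is the entropy function of a GHZ state of qubits on $K+\ell$. The second, multiplied by $\log_23$, is that of the qutrit state $|\mathrm{AME}\rangle=\frac13\sum_{a,b\in\mathbb{Z}_3}|a,b,a+b,a+2b\rangle$ on $K+\ell$. We consider combinations
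\begin{equation}\label{eq:F}
F=\sum_{i<j}h_{ij}\,\delta_{ij}+\sum_{\ell\in R}\Bigl[\sum_{i\in K}\lambda_i(\ell)\,\delta_{i\ell}+g(\ell)\,\sG_\ell+p(\ell)\,\sM_\ell\Bigr]
\end{equation}
with nonnegative coefficients. Evaluating Eq.~\eqref{eq:coords} term by term, we find that $F$ has
\begin{equation}\label{eq:Fprofile}
\cI_{ij}=2h_{ij}+g(R),\qquad \cI_{iR}=2\lambda_i(R)+g(R),\qquad \cI_3=g(R)-2p(R).
\end{equation}
Every profile can be matched by such a combination \cite{Pip03}. The next theorem shows that it can be matched by one that lies below $f$ on all cuts.

\begin{theorem}[Four-Party Minorant]\label{thm:minorant}
Let $f$ be a connectivity function on $[n]$ with $n\geq4$, and let $|K|=3$. There is a function $F$ of the form~\eqref{eq:F}, with nonnegative coefficients, such that
\begin{equation}\label{eq:minorant}
F(J)\leq f(J)\quad\text{for all }J\subseteq[n],\qquad F(S)=f(S)\quad\text{for all }S\subseteq K .
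\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: making $f$ additive on $R$.} Let $x=x_\emptyset\geq0$ be given by Lemma~\ref{lem:orders}, and define
\begin{equation*}
\tilde f(J)\coloneqq\min\bigl\{f(Y)+x(Y\triangle J)\bigm| Y\subseteq[n],\ Y\cap K=J\cap K\bigr\},
\end{equation*}
where $\triangle$ is the symmetric difference. Taking $Y=J$ gives $0\leq\tilde f\leq f$. Complementing both $Y$ and $J$ shows that $\tilde f$ is symmetric. If $Y$ and $Y'$ are minimizers for $J$ and $J'$, then $Y\cup Y'$ and $Y\cap Y'$ are allowed for $J\cup J'$ and $J\cap J'$. Moreover, entrywise,
\begin{equation*}
|\one_{Y\cup Y'}-\one_{J\cup J'}|+|\one_{Y\cap Y'}-\one_{J\cap J'}|\leq|\one_Y-\one_J|+|\one_{Y'}-\one_{J'}| .
\end{equation*}
Since $x\geq0$ and $f$ is submodular, $\tilde f$ is submodular. It is therefore a connectivity function.

For $S\subseteq K$ and $U\subseteq R$, Lemma~\ref{lem:orders} gives $f(S\cup U)+x(U)\geq f(S)+x_S(U)+x(U)\geq f(S)$. Hence $\tilde f(S)=f(S)$. For $T,Y\subseteq R$, it gives $f(Y)+x(Y\triangle T)\geq x(Y)+x(T\setminus Y)\geq x(T)$, with equality throughout at $Y=\emptyset$. Hence $\tilde f(T)=x(T)$. It suffices to prove the theorem for $\tilde f$, so we assume from now on that
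\begin{equation}\label{eq:additive}
f(T)=x(T)\qquad\text{for all }T\subseteq R .
\end{equation}
The vectors $x_S$ now refer to this function. In particular, $x_\emptyset$ is still $x$.

\emph{Step 2: allocating the mutual information.} By Eq.~\eqref{eq:additive}, for each $i\in K$ the nonnegative function
\begin{equation*}
s_i(T)\coloneqq\tfrac12\,\cI_f(i:T)=\tfrac12\bigl[f(i)+x(T)-f(T+i)\bigr],\qquad T\subseteq R,
\end{equation*}
is supermodular. Call a triple $(\alpha_i)_{i\in K}$ of vectors in $\mathbb{R}^R$ an \emph{allocation} if
\begin{align}
&\alpha_i(T)\geq s_i(T)\ \text{ for all }T\subseteq R,\quad \alpha_i(R)=s_i(R) &&(i\in K),\label{eq:A1}\\
&\alpha_i+\alpha_j\leq x &&(i\neq j).\label{eq:A2}
\end{align}
Condition~\eqref{eq:A1} forces $\alpha_i\geq0$, so the allocations form a compact set. This set is nonempty: for $\alpha_i=\frac12(x-x_{\{i\}})$, the two conditions follow from parts (a) and (b) of Lemma~\ref{lem:orders}. Define the excess vector $e\coloneqq\sum_i\alpha_i-x$, and fix an allocation that minimizes $e_+(R)=\sum_{\ell\in R}\max\{e(\ell),0\}$.

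\emph{Step 3: bounding the excess.} We claim that
\begin{equation}\label{eq:excess}
2e_+(R)\leq\cI_f(i:j)\qquad\text{for all distinct }i,j\in K .
\end{equation}
We use the exchange graph familiar from polymatroid theory \cite{Fujishige05}. The point that needs checking is that exchanges along a shortest path preserve the additional condition~\eqref{eq:A2}.

Call $T\subseteq R$ \emph{$i$-tight} if $\alpha_i(T)=s_i(T)$. The $i$-tight sets are the zeros of the nonnegative submodular function $\alpha_i-s_i$, so they are closed under unions and intersections. They include $\emptyset$ and $R$. Let $T_i(\ell)$ be the smallest $i$-tight set containing $\ell$. Draw an arc of color $i$ from $\ell$ to each other element of $T_i(\ell)$.

Suppose that some directed path leads from $\{e>0\}$ to $\{e<0\}$, and take a shortest such path $\ell_0,\ldots,\ell_L$. Then $e$ vanishes at its interior vertices. For each arc $\ell\to\ell'$ of the path, with color $i$, move an amount $\varepsilon>0$ from $\alpha_i(\ell)$ to $\alpha_i(\ell')$. An $i$-tight set that contains $\ell$ also contains $\ell'$, so no move lowers $\alpha_i$ on an $i$-tight set. All other sets have slack, and the totals $\alpha_i(R)$ are unchanged. Thus Eq.~\eqref{eq:A1} still holds for small $\varepsilon$, and the new vectors are nonnegative.

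The excess falls by $\varepsilon$ at $\ell_0$, rises by $\varepsilon$ at $\ell_L$, and is unchanged elsewhere. For small $\varepsilon$ no entry of $e$ changes sign. Condition~\eqref{eq:A2} holds at $\ell_0$, where no $\alpha_i$ has increased. It holds at $\ell_1,\ldots,\ell_L$ because there $\alpha_i+\alpha_j\leq\alpha_i+\alpha_j+\alpha_{j'}\leq x$. Nothing has changed off the path. We have obtained an allocation with smaller $e_+(R)$, a contradiction.

Let $T$ consist of $\{e>0\}$ and all vertices reachable from it. We have just shown that $e\geq0$ on $T$, so $e_+(R)=e(T)$. No arc leaves $T$, so $T=\bigcup_{\ell\in T}T_i(\ell)$ is $i$-tight for each $i$. Therefore
\begin{equation*}
2e_+(R)=2\sum_{i\in K}s_i(T)-2x(T)=f(T)+\sum_{i\in K}\bigl[f(i)-f(T+i)\bigr].
\end{equation*}
Submodularity followed by Eq.~\eqref{eq:WM} gives
\begin{equation*}
f(T+i)+f(T+j)+f(T+j')\geq f(T)+f(T+i+j)+f(T+j')\geq f(T)+f(ij)+f(j').
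\end{equation*}
Combining the last two displays yields $2e_+(R)\leq f(i)+f(j)-f(ij)$, which is Eq.~\eqref{eq:excess}.

\emph{Step 4: defining $F$.} In Eq.~\eqref{eq:F}, take
\begin{equation*}
g=2e_+,\qquad p=e_-,\qquad \lambda_i=\alpha_i-e_+,\qquad h_{ij}=\tfrac12\,\cI_f(i:j)-e_+(R).
\end{equation*}
The numbers $h_{ij}$ are nonnegative by Eq.~\eqref{eq:excess}. Where $e\leq0$, we have $\lambda_i=\alpha_i\geq0$. Where $e>0$, we have $\lambda_i=x-\alpha_j-\alpha_{j'}\geq0$ by Eq.~\eqref{eq:A2}.

The three expressions in Eq.~\eqref{eq:Fprofile} become $\cI_f(i:j)$, then $2\alpha_i(R)=\cI_f(i:R)$, and finally $2e(R)=\sum_i\cI_f(i:R)-2f(K)$. By Eq.~\eqref{eq:inverse}, the last one is the quantity $\cI_3$ of $f$. Hence $F$ and $f$ have the same profile.

It remains to compare them on the other sets. Our choice of coefficients gives
\begin{equation*}
\lambda_i+\lambda_j+\lambda_{j'}+g+p=x,\qquad -\lambda_i+\lambda_j+\lambda_{j'}+p=x-2\alpha_i .
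\end{equation*}
Evaluated at $\ell\in R$, the two left-hand sides are the increments of $F$ when $\ell$ is added to a set that meets $K$ in $\emptyset$ and in $\{i\}$, respectively. For $T\subseteq R$, we conclude that $F(T)=x(T)=f(T)$ and that
\begin{equation*}
F(T+i)=f(i)+x(T)-2\alpha_i(T)\leq f(i)+x(T)-2s_i(T)=f(T+i).
\end{equation*}
Every remaining set is the complement of one of these, and both functions are symmetric.
\end{proof}

Each component of $F$ involves at most one party outside $K$. To minimize a weighted sum, we can therefore attach each kind of component to its cheapest outside party. Define
\begin{equation}\label{eq:r}
r_i\coloneqq\min_{\ell\in R}W(i,\ell),\qquad r_{\sG}\coloneqq\min_{\ell\in R}\langle w,\sG_\ell\rangle,\qquad r_{\sM}\coloneqq\min_{\ell\in R}\langle w,\sM_\ell\rangle .
\end{equation}
For a given profile, let $t_-\coloneqq\max\{0,\cI_3\}$, let $t_+$ be the smallest of the six numbers $\cI_{ij},\cI_{iR}$, and put
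\begin{equation}\label{eq:Lambda}
\Lambda(t)\coloneqq\sum_{i<j}W(i,j)\,\frac{\cI_{ij}-t}{2}+\sum_{i\in K}r_i\,\frac{\cI_{iR}-t}{2}+r_{\sG}\,t+r_{\sM}\,\frac{t-\cI_3}{2},
\qquad \Lambda_*\coloneqq\min\{\Lambda(t_-),\Lambda(t_+)\}.
\end{equation}

\begin{theorem}[Weighted Three-Party Cut Entanglement Inequality]\label{thm:three}
Let $n\geq4$, let $K\subset[n]$ have three elements, and fix a weighted family. Every pure state satisfies
\begin{equation}\label{eq:three}
m_K\,\cE_K\leq\Lambda_*\leq\sum_{J\in\cF}w_J\,\cE_J ,
\end{equation}
and so does every connectivity function in place of $\cE$. In particular, $c_K=m_K$.

Conversely, fix the profile of a pure state. There is a sequence of pure states, each a product of at most six bipartite states, two four-partite states, and one-party states, whose profiles tend to the given one and whose weighted sums tend to $\Lambda_*$. Hence $\Lambda_*$ is the largest continuous function of the profile that bounds the weighted sum from below. If $t_+>0$, all states in the sequence can be chosen with exactly the given profile. If $\cI_3\geq0$ and $\Lambda_*=\Lambda(\cI_3)$, a single such state has the given profile and weighted sum $\Lambda_*$.
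\end{theorem}
\begin{proof}
Let $f$ be a connectivity function, take $F$ from Theorem~\ref{thm:minorant}, and put $t=g(R)$. By Eq.~\eqref{eq:Fprofile},
\begin{equation}\label{eq:totals}
h_{ij}=\frac{\cI_{ij}-t}{2},\qquad \lambda_i(R)=\frac{\cI_{iR}-t}{2},\qquad g(R)=t,\qquad p(R)=\frac{t-\cI_3}{2}.
\end{equation}
These eight numbers are nonnegative, which is equivalent to $t_-\leq t\leq t_+$. Since $F\leq f$, the definitions~\eqref{eq:r} give $\langle w,f\rangle\geq\langle w,F\rangle\geq\Lambda(t)$. As $\Lambda$ is affine, $\Lambda(t)\geq\Lambda_*$.

Next, $\sM_\ell\geq\sG_\ell\geq\delta_{i\ell}$ shows that $r_i$, $r_{\sG}$, and $r_{\sM}$ are all at least $m_K$. For every $t\in[t_-,t_+]$, we drop the first sum in Eq.~\eqref{eq:Lambda} and use Eq.~\eqref{eq:inverse} to get
\begin{equation*}
\Lambda(t)\geq m_K\Bigl[\sum_{i\in K}\frac{\cI_{iR}-t}{2}+t+\frac{t-\cI_3}{2}\Bigr]=m_Kf(K).
\end{equation*}
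This proves Eq.~\eqref{eq:three}. Together with Eq.~\eqref{intro:m}, it gives $c_K=m_K$.

For the converse, fix $t\in[t_-,t_+]$, and let $\ell_i$, $\ell_{\sG}$, and $\ell_{\sM}$ attain the minima in Eq.~\eqref{eq:r}. Place bipartite pure states of entropies $(\cI_{ij}-t)/2$ on the pairs $\{i,j\}$ and $(\cI_{iR}-t)/2$ on the pairs $\{i,\ell_i\}$. On $K+\ell_{\sG}$, place $\sum_a\sqrt{\pi_a}\,|a\rangle^{\otimes4}$, where $\pi$ is a probability vector of entropy $t$. Its entropy function is $t\,\sG_{\ell_{\sG}}$. On $K+\ell_{\sM}$, place
\begin{equation*}
\sqrt{1-\eta}\;|{\perp}\rangle^{\otimes4}+\sqrt{\eta}\;|\mathrm{AME}\rangle^{\otimes N},\qquad \eta=\frac{t-\cI_3}{2N\log_23}.
\end{equation*}
Here $N$ is large enough that $\eta\leq1$, and $|{\perp}\rangle$ is an extra local basis vector orthogonal to the space of the $N$ qutrits. Every nontrivial marginal of this state is block diagonal with block weights $1-\eta$ and $\eta$. Its entropy function is therefore $\frac12(t-\cI_3)\,\sM_{\ell_{\sM}}+H_2(\eta)\,\sG_{\ell_{\sM}}$, where $H_2$ is the binary entropy.

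Take the tensor product of these eight states, with all unused parties in pure states. As $N\to\infty$, its entropy function tends to a function of the form~\eqref{eq:F} with the totals~\eqref{eq:totals}. The limit has the given profile and weighted sum $\Lambda(t)$. Choosing $t$ to be a minimizing endpoint proves the first assertion.

If $t>0$ and $N$ is large, lower the entropy of $\pi$ to $t-H_2(\eta)$. The totals~\eqref{eq:totals}, and hence the profile, are then exact, while the weighted sum still tends to $\Lambda(t)$. When $t_+>0$, the interval $[t_-,t_+]$ contains positive values arbitrarily close to a minimizing endpoint, which proves the assertion for that case. Finally, if $t=\cI_3$ is a minimizer, then $\eta=0$ and no limit is needed.
\end{proof}

\begin{remark}
To recover the WTPCEI of Ref.~\cite{Gharahi26} for a pair $\{i,j\}$, adjoin an unentangled party as the third member of $K$. Then $t_-=t_+=\cI_3=0$, so
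$\Lambda_*=\frac12[W(i,j)\,\cI_{ij}+r_i\,\cI_{iR}+r_j\,\cI_{jR}]$.
The last case of Theorem~\ref{thm:three} applies, and the minimizing state reduces to three bipartite factors.
\end{remark}

Selecting a suitable triple inside a larger cut gives a first bound for all cut sizes.

\begin{corollary}[Small-Cut Entanglement Inequality]\label{cor:small}
For every weighted family and every cut $I$ with $\kappa=\min\{|I|,n-|I|\}$,
\begin{equation}\label{eq:small}
c_I\geq\min\{1,3/\kappa\}\,m_I .
\end{equation}
In particular, the separation formula holds for every cut and every weighted family when $n\leq7$.
\end{corollary}
\begin{proof}
By complementing and, if necessary, adjoining twins, we may assume that $|I|=\kappa\geq3$. Lemma~\ref{lem:orders}, applied with $I$ in the role of $R$, gives a vector $x\geq0$ on $I$ with $x(I)=\cE_I$ and $x(T)\leq\cE_T$ for $T\subseteq I$. Let $K\subseteq I$ index three largest entries of $x$. On $V=K\cup\bar I$, define
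\begin{equation*}
f(J)\coloneqq\min_{U\subseteq I\setminus K}\cE_{J\cup U}.
\end{equation*}
Taking complements, unions, and intersections of minimizers shows that $f$ is a connectivity function on $V$. It satisfies $f(J\cap V)\leq\cE_J$ for all $J\subseteq[n]$, and $f(K)\geq x(K)\geq3\cE_I/\kappa$. The sets $J\cap V$, with weights $w_J$, separate each member of $K$ from each member of $\bar I$ with total weight at least $m_I$. Theorem~\ref{thm:three} for $f$ now gives $m_If(K)\leq\sum_Jw_Jf(J\cap V)\leq\langle w,\cE\rangle$.
\end{proof}

\subsection{Inequalities for Cuts of Arbitrary Size}\label{subsec:general}

The loss in Eq.~\eqref{eq:small} is linear in $\kappa$. To reduce it, we measure the separation of two parties by a Euclidean distance. For this distance there is an inequality with no loss at any cut size.

\begin{theorem}[Euclidean Cut Entanglement Inequality]\label{thm:euclid}
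Let $f$ be a connectivity function on $[n]$, let $a_J\geq0$ for $J\in\cF$, and let $\phi\in\mathbb{R}^n$ satisfy
\begin{equation}\label{eq:lip}
(\phi_u-\phi_v)^2\leq\sum_{J\in\cF}a_J^2\,\delta_{uv}(J)\qquad\text{for all }u,v\in[n].
\end{equation}
Then
\begin{equation}\label{eq:euclid}
\hat f(\phi)\leq\sum_{J\in\cF}a_Jf(J).
\end{equation}
In particular, $\sqrt{m_I}\,\cE_I\leq\sum_{J\in\cF}\sqrt{w_J}\,\cE_J$ for every pure state, weighted family, and cut $I$.
\end{theorem}
\begin{proof}
Let $\xi$ and $\xi_J$, $J\in\cF$, be independent standard Gaussian variables. Consider the random vectors $X=\sum_Ja_J\xi_J\one_J$ and $Y=\xi\phi$. Equation~\eqref{eq:lip} says that
\begin{equation*}
D_{uv}\coloneqq\EE(X_u-X_v)^2-\EE(Y_u-Y_v)^2\geq0 .
\end{equation*}
We first show that $\EE\hat f(Y)\leq\EE\hat f(X)$, by the standard interpolation proof of Gaussian comparison inequalities.

Let $\Phi$ be the convolution of $\hat f$ with a smooth, compactly supported probability density. Since $\hat f$ is Lipschitz, $\Phi$ is smooth with bounded first and second derivatives. It inherits Eq.~\eqref{eq:L2} and the invariance under adding multiples of $\one_{[n]}$. Applying Eq.~\eqref{eq:L2} to $z+\varepsilon\one_{\{u\}}$ and $z+\varepsilon\one_{\{v\}}$, and differentiating the invariance, we obtain
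\begin{equation}\label{eq:hessian}
\partial_u\partial_v\Phi\leq0\quad(u\neq v),\qquad \sum_v\partial_u\partial_v\Phi=0 .
\end{equation}
For $0<s<1$, put $Z_s=\sqrt s\,X+\sqrt{1-s}\,Y$. Gaussian integration by parts gives
\begin{equation*}
\frac{d}{ds}\EE\Phi(Z_s)=\frac12\sum_{u,v}\bigl(\EE X_uX_v-\EE Y_uY_v\bigr)\,\EE\,\partial_u\partial_v\Phi(Z_s)
=-\frac14\sum_{u\neq v}D_{uv}\,\EE\,\partial_u\partial_v\Phi(Z_s)\geq0 .
\end{equation*}
The second equality uses the vanishing row sums in Eq.~\eqref{eq:hessian}, and the inequality uses the sign condition there. Hence $\EE\Phi(Y)\leq\EE\Phi(X)$. As the support of the density shrinks to the origin, $\Phi$ tends uniformly to $\hat f$, which proves the comparison.

Since $\hat f$ is a seminorm, it follows that
\begin{equation*}
\EE|\xi|\;\hat f(\phi)=\EE\hat f(Y)\leq\EE\hat f(X)\leq\sum_{J\in\cF}\EE|\xi_J|\;a_Jf(J).
\end{equation*}
Dividing by $\EE|\xi|=\EE|\xi_J|$ gives Eq.~\eqref{eq:euclid}. For the last statement, take $\phi=\sqrt{m_I}\,\one_I$ and $a_J=\sqrt{w_J}$.
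\end{proof}

The square root is costly for small weights but harmless for integer weights. We therefore replace the weights by random integers. It is enough for each outside party to be far from $I$ in expectation, and this removes all dependence on the larger side of the cut.

\begin{theorem}[Weighted General Cut Entanglement Inequality]\label{thm:general}
For every pure state, every weighted family, and every cut $I$ with $\kappa=\min\{|I|,n-|I|\}$,
\begin{equation}\label{eq:general}
m_I\,\cE_I\leq4\sqrt{\ln(5\kappa)}\;\sum_{J\in\cF}w_J\,\cE_J .
\end{equation}
\end{theorem}
\begin{proof}
Write $f=\cE$. The claim is trivial if $m_I=0$. After rescaling and complementing, we may assume that $m_I=1$ and $|I|=\kappa$. Set $\tau=\frac52\ln(5\kappa)$, and let $N_J$ be independent Poisson variables with means $\tau w_J$. Define
\begin{equation*}
N(u,v)\coloneqq\sum_{J\in\cF}N_J\,\delta_{uv}(J),\qquad \phi_v\coloneqq\min_{u\in I}\sqrt{N(u,v)} .
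\end{equation*}
If each party $v$ is mapped to the point $(\sqrt{N_J}\,\one_J(v))_{J\in\cF}$, then $\sqrt{N(u,v)}$ is the Euclidean distance between the images of $u$ and $v$. Thus $\phi_v$ is the distance from the image of $v$ to that of $I$. By the triangle inequality, Eq.~\eqref{eq:lip} holds with $a_J=\sqrt{N_J}$. Since $N_J$ is an integer, $\sqrt{N_J}\leq N_J$. Jensen's inequality and Theorem~\ref{thm:euclid} give
\begin{equation}\label{eq:jensen}
\hat f(\EE\phi)\leq\EE\hat f(\phi)\leq\sum_{J\in\cF}\EE N_J\,f(J)=\tau\langle w,f\rangle .
\end{equation}

For $u\in I$ and $v\in\bar I$, the variable $N(u,v)$ is Poisson with mean $\tau W(u,v)\geq\tau$. By Markov's inequality,
\begin{equation*}
\Pr\bigl[N(u,v)\leq\tau/4\bigr]\leq4^{\tau/4}\,\EE\,4^{-N(u,v)}\leq\exp\Bigl(-\frac{3-\ln4}{4}\,\tau\Bigr)\leq e^{-2\tau/5}=\frac1{5\kappa}.
\end{equation*}
Fix $v\in\bar I$. A union bound over $u\in I$ shows that $\phi_v\geq\sqrt\tau/2$ with probability at least $4/5$, so $\EE\phi_v\geq\frac25\sqrt\tau$. On $I$, the vector $\phi$ vanishes. Hence the level set of $\EE\phi$ in Eq.~\eqref{eq:Lovasz} equals $\bar I$ for $0\leq s<\frac25\sqrt\tau$. As $f\geq0$, we get $\hat f(\EE\phi)\geq\frac25\sqrt\tau\,f(I)$. With Eq.~\eqref{eq:jensen}, this gives $f(I)\leq\frac52\sqrt\tau\,\langle w,f\rangle$, and the claim follows from $(5/2)^{3/2}<4$.
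\end{proof}

\begin{remark}
Twins can be merged without changing $c_I$ or $m_I$. In Corollary~\ref{cor:small} and Theorem~\ref{thm:general}, $\kappa$ may thus be replaced by the smaller of the numbers of twin classes in $I$ and in $\bar I$. In particular, the separation formula holds for a cut of any size if $\cF$ divides one of its sides into at most three classes. The case of one class is the Unsplit Weighted Cut Entanglement Inequality of Ref.~\cite{Gharahi26}.
\end{remark}

\subsection{Optimality of the Threshold and of the Growth Rate}\label{subsec:optimal}

The set function in the next proposition, and the use of hyperplanes as test sets, are due to Chekuri, Ueltzen, and Vondr\'ak \cite[Theorem~2.12]{CUV26}. We restate their example for quantum states, using the standard entropy formula for code states, and include the short calculation.

\begin{proposition}[Reed--Muller States, after Ref.~\cite{CUV26}]\label{prop:RM}
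For every integer $d\geq1$, there are a pure state of $2\cdot4^d$ qubits, a set $I$ of $4^d$ qubits, and a unit-weight family $\cF$ of $2\cdot4^d-1$ cuts such that
\begin{equation}\label{eq:RM}
m_I=4^d,\qquad \cE_I=4^d,\qquad \cE_J=\binom{2d}{d}\quad\text{for all }J\in\cF .
\end{equation}
\end{proposition}
\begin{proof}
Index the qubits by $V=\mathbb{F}_2^{2d+1}$. Let $C\subset\mathbb{F}_2^V$ be the space of polynomial functions of degree at most $d$. It has dimension $4^d$ and is invariant under invertible affine maps of $V$. Take the uniform superposition of the basis vectors $|y\rangle$, $y\in C$.

For $J\subseteq V$, let $\rho(J)$ be the dimension of the restriction of $C$ to $J$, and let $C_J$ be the subspace of words supported in $J$. Then $\dim C_J=4^d-\rho(\bar J)$. Grouping the words into cosets of $C_J\oplus C_{\bar J}$ gives a Schmidt decomposition with equal coefficients and one term per coset. Therefore
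\begin{equation*}
\cE_J=4^d-\dim C_J-\dim C_{\bar J}=\rho(J)+\rho(\bar J)-4^d .
\end{equation*}

Let $I$ be the set of the $4^d$ points of Hamming weight at most $d$. A nonzero multilinear polynomial takes the value one at the indicator vector of any of its inclusion-minimal monomials. Hence restriction to $I$ is injective on $C$. The same holds for the translate $\bar I=I+(1,\ldots,1)$, and so $\cE_I=4^d$.

Let $\cF$ consist of the kernels of the nonzero linear functionals on $V$. Any two distinct points are separated by exactly $4^d$ of them, so $m_I=4^d$. The restriction of $C$ to such a kernel, or to its complement, is the space of polynomial functions of degree at most $d$ in $2d$ variables. This space has dimension $\frac12[4^d+\binom{2d}{d}]$, which gives $\cE_J=\binom{2d}{d}$.
\end{proof}

\begin{theorem}[Range of the Separation Formula]\label{thm:range}
Let $1\leq k\leq n-1$ and $\kappa=\min\{k,n-k\}$. Then $\Gamma(n,k)=1$ if and only if $\kappa\leq3$. For $\kappa\geq4$,
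\begin{equation}\label{eq:range}
\max\Bigl\{\frac87,\ \frac12\sqrt{\pi\lfloor\log_4\kappa\rfloor}\Bigr\}\leq\Gamma(n,k)\leq\min\Bigl\{\frac\kappa3,\ 4\sqrt{\ln(5\kappa)}\Bigr\}.
\end{equation}
\end{theorem}
\begin{proof}
Corollary~\ref{cor:small} and Theorem~\ref{thm:general} give the case $\kappa\leq3$ and the upper bounds. If $d\geq1$ and $4^d\leq\kappa$, adjoin twins to both sides of the cut in Proposition~\ref{prop:RM} until they have $k$ and $n-k$ parties. Equation~\eqref{eq:RM} then gives
\begin{equation*}
\Gamma(n,k)\geq\frac{m_I\,\cE_I}{\langle w,\cE\rangle}=\frac{16^d}{(2\cdot4^d-1)\binom{2d}{d}} .
\end{equation*}
For $d=1$, the right-hand side is $8/7$. For $d=\lfloor\log_4\kappa\rfloor$, the estimate $\binom{2d}{d}\leq4^d/\sqrt{\pi d}$ gives the other lower bound.
\end{proof}

\section{Examples and Applications}\label{sec:examples}

\subsection{Extremal States}

The first example shows that four-partite states are needed in Theorem~\ref{thm:three}, even for a profile that bipartite states can realize.

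\begin{example}\label{ex:five}
Let $n=5$, $K=\{1,2,3\}$, and $\cF=\{14,24,34,5\}$ with unit weights. Then $W(i,j)=r_i=2$. Also $r_{\sG}=3$, attained at party $4$, and $r_{\sM}=4$, attained at party $5$. Substitution in Eq.~\eqref{eq:Lambda} gives $\Lambda(t)=\cE_1+\cE_2+\cE_3+\cE_{123}-t$, so the W3CEI becomes
\begin{equation*}
2\,\cE_{123}\leq\cE_1+\cE_2+\cE_3+\cE_{123}-t_+\leq\cE_{14}+\cE_{24}+\cE_{34}+\cE_5 .
\end{equation*}
Put $h=\log_23$ and consider the profile $\cE_i=\cE_{123}=3h$, $\cE_{ij}=4h$, for which $\cI_3=0$ and $t_+=2h$. It is realized by six maximally entangled qutrit pairs, one on each pair in $\{1,2,3,4\}$. In any product of bipartite states with this profile, the bonds that meet $K$ have the totals~\eqref{eq:totals} with $t=0$. The weighted sum of such a product is thus at least $\Lambda(0)=12h$. Two qutrit GHZ states on $\{1,2,3,4\}$ together with $|\mathrm{AME}\rangle$ on $\{1,2,3,5\}$ have the same profile, and they attain the true minimum $\Lambda(2h)=10h$.
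\end{example}

The next example is the case $d=1$ of Proposition~\ref{prop:RM}. By Corollary~\ref{cor:small}, no violation of the separation formula has fewer parties.

\begin{example}\label{ex:eight}
Label eight qubits $1,\ldots,8$ by the binary expansions of $0,\ldots,7$, and take the uniform superposition of the sixteen affine functions on $\mathbb{F}_2^3$. Let
\begin{equation*}
I=\{1,2,3,5\},\qquad \cF=\{1234,\,1256,\,1278,\,1357,\,1368,\,1458,\,1467\}.
\end{equation*}
Each pair of qubits is separated four times, $\cE_I=4$, and each of the seven cuts has entropy two. Hence $m_I\cE_I=16$, whereas $\sum_{J\in\cF}\cE_J=14$.
\end{example}

For integer weights, Theorem~\ref{thm:euclid} gives $\sqrt{m_I}\leq c_I\leq m_I$ for cuts of every size. The last example shows that the lower bound has the right order.

\begin{example}\label{ex:integer}
In the setting of Proposition~\ref{prop:RM}, draw $12(d+1)$ linear functionals independently and uniformly. Weight the kernel of each nonzero functional by the number of times it was drawn. By Hoeffding's inequality, a fixed nonzero vector is mapped to one by fewer than $3(d+1)$ functionals with probability at most $e^{-3(d+1)/2}$. There are fewer than $4^{d+1}$ nonzero vectors, and $4<e^{3/2}$. Some draw therefore has $m_I\geq3(d+1)$. For this draw, the entropies in Eq.~\eqref{eq:RM} give
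\begin{equation*}
c_I\leq\frac{12(d+1)}{\sqrt{\pi d}}\leq6\sqrt{m_I}.
\end{equation*}
\end{example}

\subsection{Supporting Graphs and Schmidt Ranks}

The loss factor also measures how much of the entanglement of a cut can be modeled by independent pairs.

\begin{corollary}[Supporting Graphs]\label{cor:graphs}
For every pure state and every cut $I$, there are weights $\lambda_{uv}\geq0$, $u\in I$, $v\in\bar I$, such that
\begin{equation*}
\sum_{u,v}\lambda_{uv}\,\delta_{uv}(J)\leq\cE_J\quad\text{for all }J\subseteq[n],\qquad \sum_{u,v}\lambda_{uv}\geq\frac{\cE_I}{\Gamma(n,|I|)} .
\end{equation*}
If one side of the cut has at most three parties, the total weight equals $\cE_I$.
\end{corollary}
\begin{proof}
Maximize $\sum_{u,v}\lambda_{uv}$ subject to the first set of constraints. The dual linear program minimizes $\langle w,\cE\rangle$ over weighted families with $m_I\geq1$, so its value is at least $\cE_I/\Gamma(n,|I|)$. The constraint for $J=I$ bounds the total weight by $\cE_I$, and Theorem~\ref{thm:range} gives the last statement.
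\end{proof}

Cohen used supporting graphs to describe the Schmidt ranks of five-party states \cite{Cohen26}. For every $n$, Proposition~3 of that work shows the following. If a nonnegative function $f$ on the cuts satisfies $f(I)\leq\langle w,f\rangle$ for all $I$ and all weighted families with $m_I\geq1$, then $f$ lies in the closed convex cone generated by the vectors of logarithmic Schmidt ranks of pure $n$-party states.

\begin{corollary}[From Schmidt Ranks to Entropies]\label{cor:ranks}
Let $n\leq7$. Every homogeneous linear inequality satisfied by the logarithmic Schmidt ranks of all pure $n$-party states is also satisfied by their entanglement entropies.
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:small}, every entropy function on at most seven parties meets the hypothesis of the proposition just quoted. A homogeneous linear inequality that holds on a set of vectors holds on the closed convex cone they generate.
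\end{proof}

\section{Conclusion}\label{sec:conclusion}

The separation formula gives the optimal coefficient for all weighted families exactly when one side of the distinguished cut has at most three parties. For triples, it follows from a minorant built from pair, GHZ, and AME entropies. The same minorant yields the largest continuous lower bound on a weighted sum in terms of the entropies of the triple. For larger cuts, the formula can overestimate the optimal coefficient by a factor of order $\sqrt{\log\kappa}$, and by no more.

Three questions remain. The first is the exact loss for four-party cuts, where Theorem~\ref{thm:range} gives $8/7\leq\Gamma(n,4)\leq4/3$ for $n\geq8$. The second is the leading constant in the growth of $\Gamma$, and in particular whether Reed--Muller states are asymptotically extremal. The third concerns the method. Our upper bounds use only purity and SSA, and we do not know whether some weighted family has a strictly larger optimal coefficient for quantum states than for general connectivity functions.

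\end{document}
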